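\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,bbm,tcolorbox,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\ol}{\overline}
\newcommand{\wt}{\widetilde}
\newcommand{\IND}{\mathbbm{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\par\medskip\noindent{\bf #1:}}{\hfill$\Box$\par\medskip}

\title{On the number of random directions needed to rank points by Tukey's depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Briend, Lugosi, and Oliveira proved that, for an isotropic log-concave distribution on $\R^d$, a constant number of random directions approximates the Tukey depth of most points with small additive error. We determine the cost of recovering the \emph{order} of these points, measured by the rank correlation between the random and the exact depth. For every such distribution, $k$ directions give a correlation of at most $C\log(k)/\sqrt d$, and the Gaussian distribution attains this bound. In the worst case the cost is superexponential. We construct symmetric distributions for which the correlation tends to zero for all $k\le d^{(3/2-\epsilon)d}$, and we prove that it tends to one for all distributions once $k\ge d^{(3/2+\epsilon)d}$.
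\end{abstract}

\section{Introduction}

A depth function orders multivariate observations from the center outwards. Depth-based trimming, outlier detection, and rank tests depend on the depth only through this order. The classical choice is the halfspace depth of Tukey \cite{Tuk}. Since it is hard to compute \cite{JP}, it is often replaced by a minimum over random directions, following Dyckerhoff \cite{Dyc} and Cuesta-Albertos and Nieto-Reyes \cite{CN}.

We work in the setting of Briend, Lugosi, and Oliveira \cite{BLO}. Let $\mu$ be an isotropic log-concave probability measure on $\R^d$, that is, one with a log-concave density, mean zero, and identity covariance matrix. For $x\in\R^d$ and $u\ne0$, put
\[
 H(x,u)=\{y:\ip yu\ge\ip xu\}\quad\text{and}\quad \ol r(x,u)=\mu(H(x,u))~.
\]
(In \cite{BLO} the sign of $u$ is reversed, which makes no difference.) With $U_1,\ldots,U_k$ independent and uniform on $S^{d-1}$, the Tukey depth and the random Tukey depth are
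\[
 \ol d(x)=\inf_{u\in S^{d-1}}\ol r(x,u)\quad\text{and}\quad \ol D_k(x)=\min_{i\le k}\ol r(x,U_i)~.
\]
All our results concern these population quantities, so the choice of directions is the only source of error.

It is shown in \cite{BLO} that intermediate depths cannot be approximated unless $k$ is exponential in $d$. Points of intermediate depth, however, have exponentially small total mass. For typical points the conclusion of \cite{BLO} is positive: a value of $k$ that does not depend on $d$ gives $\ol D_k(x)-\ol d(x)\le\epsilon$ for most $x$. The reason is that both depths are below $\epsilon$. We ask whether this result can be strengthened to say that $\ol D_k$ puts typical points in roughly the right order.

Throughout, $X$ and $Y$ are independent with law $\mu$ and independent of the directions. Following Liu and Singh \cite{LS}, define the ranks
\[
 R(x)=\mu\{y:\ol d(y)\le\ol d(x)\}\quad\text{and}\quad R_k(x)=\mu\{y:\ol D_k(y)\le\ol D_k(x)\}~.
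\]
Both $R(X)$ and $R_k(X)$ are uniform on $[0,1]$, see Lemma \ref{lem:basic}. Their correlation is Spearman's coefficient
\[
 \rho_k(\mu)=12\,\E\left[\left(R(X)-\tfrac12\right)R_k(X)\right]=1-6\,\E\left(R(X)-R_k(X)\right)^2~,
\]
where the expectation includes the directions. Our aim is to find how large $k$ must be before $\rho_k(\mu)$ moves away from zero.

\subsection{Related literature}

Rank correlation is the criterion by which the random Tukey depth was calibrated in \cite{CN}. That paper, which uses each direction together with its opposite, simulates the Spearman correlation with the Mahalanobis depth. It recommends at most $36$ directions for dimensions up to $50$ and samples of size up to $1000$.

The theoretical results we know of concern other kinds of error. Nagy, Dyckerhoff, and Mozharovskyi \cite{NDM} give uniform rates for $\ol D_k-\ol d$ as $k\to\infty$ in fixed dimension, and Brunel \cite{Bru} approximates depth regions in the Hausdorff distance. The lower bound of \cite{BLO} is for the additive error and does not apply to typical points, whose depth is exponentially small (see \cite{BGP} and the discussion in \cite{BLO}). We are not aware of an earlier lower bound for ranking, or of a superexponential lower bound for the random Tukey depth of isotropic log-concave measures.

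The positive result of \cite{BLO} rests on Klartag's central limit theorem \cite{Kla07}, whose optimal rate for one-dimensional marginals is now known \cite{Kla26}. We need a relative error bound in the tails instead. Bounds of this kind go back to Sodin \cite{Sod} and Eldan and Klartag \cite{EK}. We prove the version we use (Lemma \ref{lem:tail}) by the two-copy second moment argument of Diaconis and Freedman \cite{DF}.

\subsection{Contributions and outline}

We identify both the smallest and the largest cost of ranking within the class of isotropic log-concave measures.

\subsubsection*{With few directions, the order is decided by a coin toss}

In Section \ref{sec:few} we show that if $\log k=o(\sqrt d)$, then for most pairs $x,y$ the event $\ol D_k(x)<\ol D_k(y)$ has probability $1/2+o(1)$. In this range, which contains every polynomial, the random depth has vanishing rank correlation with any deterministic ordering of the points. Theorem \ref{thm:few} and Propositions \ref{prop:kls} and \ref{prop:gauss} give the following.

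\begin{tcolorbox}
\begin{corollary}\label{cor:few}
There is a universal constant $C$ such that for all $d,k\ge2$ and every isotropic log-concave measure $\mu$ on $\R^d$,
\[
 |\rho_k(\mu)|\le C\,\frac{\log k}{\sqrt d}~.
\]
For the standard Gaussian measure, large $d$, and $k\ge d$, the correlation is of order $\min(1,\log(k)/\sqrt d)$.
\end{corollary}
\end{tcolorbox}

\subsubsection*{The worst case takes $d^{3d/2}$ directions}

In view of the Gaussian case and of \cite{BLO}, one might expect exponentially many directions to be always enough. Our main result, Theorem \ref{thm:lower} in Section \ref{sec:lower}, shows that they are not, even for symmetric measures. Theorem \ref{thm:upper} in Section \ref{sec:upper} is a matching upper bound. Together they yield the following.

\begin{tcolorbox}
\begin{corollary}\label{cor:worst}
Fix $\rho\in(0,1)$ and let $k_d$ be the smallest $k\ge 2$ such that $\rho_k(\mu)\ge\rho$ for every isotropic log-concave measure $\mu$ on $\R^d$. Then, as $d\to\infty$,
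\[
 k_d=d^{(3/2+o(1))d}~.
\]
The same holds if only centrally symmetric measures are considered.
\end{corollary}
\end{tcolorbox}

The exponent does not depend on $\rho$. On this scale, a correlation of $0.01$ costs as much as a correlation of $0.99$.

We write $c,C$ for positive constants that may change from line to line, and $\asymp$ for equality up to such constants. ``With high probability'' means with probability tending to one as $d\to\infty$. The Euclidean unit ball is $\B^d$, the standard normal density is $\varphi$, and $\ol\Phi(t)=\int_t^\infty\varphi$.

\section{Few directions give a random order}\label{sec:few}

Let $\psi=\psi(\mu)\ge1$ be the smallest number such that $\Var F(X)\le\psi^2\,\E\|\nabla F(X)\|^2$ for all locally Lipschitz $F\in L^2(\mu)$.

\begin{theorem}\label{thm:few}
There is a universal constant $C$ such that for all $d,k\ge2$ and every isotropic log-concave measure $\mu$ on $\R^d$,
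\begin{equation}\label{eq:coin}
 \E\left|\PP\left\{\ol D_k(Y)\le\ol D_k(X)\mid X,Y\right\}-\frac12\right|\le\frac{C\psi\log k}{\sqrt d}~.
\end{equation}
Moreover, for every $s\in(0,1)$,
\begin{equation}\label{eq:law}
 0\le\PP\{\ol D_k(X)>s\}-(1-s)^k\le\frac{C\psi\log k}{\sqrt d}~.
\end{equation}
\end{theorem}

Since $\E[R_k(X)\mid X]=\PP\{\ol D_k(Y)\le\ol D_k(X)\mid X\}$, the value of $|\rho_k(\mu)|$ is at most six times the left-hand side of \eqref{eq:coin}. Inequality \eqref{eq:law} gives, on average over the directions, the exact main term for \cite[Theorem 5]{BLO}, where $(1-s/4)^k$ is obtained for $k$ up to a small power of $d$.

The factor $\psi$ is removed by the recent solution of the Kannan--Lov\'asz--Simonovits conjecture, which builds on a criterion of Song and Zhang.

\begin{proposition}\label{prop:kls}
(Bizeul, Klartag, and Lehec \cite[Theorem 1.1]{BKL}.) There is a universal constant $C$ such that $\psi(\mu)\le C$ for every isotropic log-concave $\mu$.
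\end{proposition}

We need this only for the sharp form of Corollary \ref{cor:few}. Everywhere else, Klartag's earlier bound $\psi\le C\sqrt{\log d}$ \cite{Kla23} is enough.

Write $U_i=Z_i/\|Z_i\|$ with independent standard Gaussian vectors $Z_i$, and set
\[
 \kappa=\frac\psi{\sqrt d},\quad S=\frac{\|X\|}{\sqrt d},\quad S'=\frac{\|Y\|}{\sqrt d},\quad\theta=\frac X{\|X\|},\quad\theta'=\frac Y{\|Y\|},\quad\zeta=\ip\theta{\theta'}~.
\]
By Gromov and Milman \cite{GM}, $\E\exp(|F(X)-\E F(X)|/(C\psi))\le2$ for every $1$-Lipschitz $F$. We have $0\le\sqrt d-\E\|X\|\le\psi$ and $|\zeta|\le|\ip X{\theta'}|/\sqrt d+|S-1|$. Hence both $W=|S-1|$ and $W=|\zeta|$ satisfy $\E e^{W/(C\kappa)}\le2$, and so
\begin{equation}\label{eq:conc}
 \E\big[W^je^{t^2W}\big]\le C\kappa^j\qquad\text{for $j=1,2$ and $t^2\le c/\kappa$.}
\end{equation}
We compare the directional depths with Gaussian substitutes that ignore the norms of the points:
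\[
 A_i=\ol r(X,Z_i),\quad\wt A_i=\ol\Phi(\ip\theta{Z_i}),\qquad B_i=\ol r(Y,Z_i),\quad\wt B_i=\ol\Phi(\ip{\theta'}{Z_i})~.
\]
Let $\xi=\ip\theta{Z_1}$ and $\xi'=\ip{\theta'}{Z_1}$. Given $X$ and $Y$, these are standard normal with correlation $\zeta$. Finally, let $\omega(s)=\kappa s\log(e/s)$, which is increasing on $(0,1]$. The next lemma is proved after the theorem.

\begin{lemma}\label{lem:tail}
For every $s\in(0,1)$, the probability $\Delta(s)$ that exactly one of the events $\{A_1\le s\}$ and $\{\wt A_1\le s\}$ occurs is at most $C\omega(s)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:few}]
Let $A,\wt A,B,\wt B$ be the minima of the four sequences, so that $A=\ol D_k(X)$ and $B=\ol D_k(Y)$. We use two independence properties. Given $(X,Y)$, the $\wt A_i$ are independent and uniform, and $\wt A_i$ depends only on $Z_i$. Given $(X,Z_1,\ldots,Z_k)$, each $B_j$ is uniform. In particular, $A\ne B$ almost surely.

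Since $\theta\neq\theta'$ almost surely, we also have $\wt A\ne\wt B$. Applying to all $Z_i$ the reflection that exchanges $\theta$ and $\theta'$ shows that $\PP\{\wt B<\wt A\mid X,Y\}=1/2$. Put
\[
 J=k^2\int_0^1\omega(s)(1-s)^{k-2}\,ds\le2\kappa\log(ek)~,
\]
where the bound is Jensen's inequality for the Beta$(2,k-1)$ law. By symmetry between $X$ and $Y$, \eqref{eq:coin} follows once we show that $\PP\{A<B,\ \wt B<\wt A\}\le CJ$. On this event, either $A<B<\wt A$ or $\wt B<\wt A\le B$.

In the first case there are $i,j$, possibly equal, such that $A_i<B_j<\wt A_i$ and $\wt A_l>B_j$ for all $l\notin\{i,j\}$. For given $i,j$ this has probability at most $\int_0^1\Delta(s)(1-s)^{k-2}ds$. Summing over $i,j$ gives at most $CJ$.

In the second case there are $i,j$ such that $\wt B_j<\wt A_i\le B_j$ and $\wt A_l\ge\wt A_i$ for all $l$. If $i\ne j$, then $\wt A_i$ is uniform and independent of $(\wt B_j,B_j)$, so the same bound applies. For the terms with $i=j$, note that $\min_{l\ge2}\wt A_l$ is independent of $(X,Y,Z_1)$ and has density $(k-1)(1-s)^{k-2}$. These terms therefore contribute at most $CJ$, provided that
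\begin{equation}\label{eq:diag}
 \PP\{\wt B_1<\wt A_1\le B_1,\ \wt A_1\le s\}\le C\omega(s)~.
\end{equation}
We split this event into three parts. If $B_1>s$, then $\wt B_1\le s<B_1$, which has probability at most $\Delta(s)$. If $B_1\le s$ and $B_1<A_1$, then $\wt A_1\le B_1<A_1$, and the probability is at most $\int_0^s\Delta\le C\omega(s)$. In the remaining part $A_1<B_1$, so that $S\xi>S'\xi'$. Together with $\wt B_1<\wt A_1$, this gives $\xi<\xi'<\xi S/S'$. Given $(X,Y,\xi)$, the variable $\xi'$ is normal with variance $1-\zeta^2$. When $|\zeta|\le1/2$ and $S'\ge1/2$, it falls in this interval with probability at most $C|\xi||S-S'|$. By \eqref{eq:conc}, these two conditions fail with probability at most $C\kappa$, and $\E|S-S'|\le C\kappa$. As $\xi$ is independent of $(X,Y)$, the third part has probability at most
\[
 C\kappa\,\E\big[(1+|\xi|)\IND_{\ol\Phi(\xi)\le s}\big]\le C\omega(s)~.
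\]
This proves \eqref{eq:diag}, and hence \eqref{eq:coin}.

Since $A_1$ is uniform, the lower bound in \eqref{eq:law} is Jensen's inequality applied to $\PP\{A>s\}=\E\big[\PP\{A_1>s\mid X\}^k\big]$. For the upper bound, $\PP\{\wt A>s\}=(1-s)^k$, and conditioning on $\min_{l\ge2}\wt A_l$ gives
\[
 \PP\{\wt A\le s<A\}\le k^2\int_0^1\PP\{\wt A_1\le\min(s,v)<A_1\}(1-v)^{k-2}\,dv\le CJ~.
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tail}]
Replacing $Z_1$ by $-Z_1$ shows that $\Delta(s)=\Delta(1-s)$, so let $s=\ol\Phi(t)$ with $t\ge0$. Then $1+t^2\le2\log(e/s)$ and $\varphi(t)\le C(1+t)s$. Since $\Delta(s)\le2s$, we may assume that $t^2\le c/\kappa$.

Consider first the probability $\Delta_1=\E|\ol\Phi(t/S)-s|$ that exactly one of $\{S\xi\ge t\}$ and $\{\xi\ge t\}$ occurs. We have
\[
 |\ol\Phi(t/S)-s|\le Cs(1+t^2)\,|S-1|\,e^{t^2|S-1|}~.
\]
For $S\le1/2$ this holds because the left-hand side is at most $s$. For $S>1/2$ it holds because $|t/S-t|\le2t|S-1|$ and $\varphi\le\varphi(t)e^{t^2|S-1|}$ between $t$ and $t/S$. By \eqref{eq:conc}, $\Delta_1\le C\omega(s)$.

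Given $Z_1$, the events $\{A_1\le s\}$ and $\{S\xi\ge t\}$ say that $X$ lies in two nested halfspaces, the first of which has measure $s$. Hence, with $G=\PP\{\xi\ge t\mid Z_1\}$,
\[
 \Delta(s)\le\Delta_1+\E\big|\PP\{S\xi\ge t\mid Z_1\}-s\big|\le2\Delta_1+\E|G-s|~.
\]
Now $\E G=s$ and $\E G^2=\PP\{\xi\ge t,\xi'\ge t\}$. The derivative of a bivariate normal orthant probability with respect to the correlation is the density at the corner \cite{Pla}. Therefore
\[
 \Var G=\varphi(t)^2\,\E\int_0^\zeta\frac{e^{t^2r/(1+r)}}{\sqrt{1-r^2}}\,dr\le\varphi(t)^2\,\E\left[\zeta+C(1+t^2)\zeta^2e^{t^2|\zeta|}\right],
\]
where we used $|e^{t^2r/(1+r)}-1|\le2(1+t^2)|r|e^{t^2|r|}$ and $|\arcsin\zeta-\zeta|\le\zeta^2$. As $\E[S\theta]=0$, we have $\E\zeta=\|\E[(1-S)\theta]\|^2\le C\kappa^2$. Thus \eqref{eq:conc} gives $\Var G\le C\kappa^2(1+t^2)\varphi(t)^2\le C\omega(s)^2$.
\end{proof}

The Gaussian measure shows that Theorem \ref{thm:few} has the right order.

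\begin{proposition}\label{prop:gauss}
Let $\mu$ be the standard Gaussian measure. For large $d$ and all $k\ge d$, $\rho_k(\mu)\ge c\min(1,\log(k)/\sqrt d)$. If $\log(k)/\sqrt d\to\infty$ as $d\to\infty$, then $\rho_k(\mu)\to1$.
\end{proposition}

\begin{proof}
From the definition of $R_k$ and symmetry between $X$ and $Y$,
\[
 \rho_k(\mu)=3\,\E\left[\sgn\big(\ol D_k(X)-\ol D_k(Y)\big)\big(R(X)-R(Y)\big)\right]~.
\]
Here $R(X)-R(Y)$ is a function of the two norms and has the sign of $L=\log(\|Y\|/\|X\|)$. Also $\ol D_k(X)=\ol\Phi(\|X\|M)$ with $M=\max_i\ip\theta{U_i}$, and we define $M'$ likewise for $Y$. The pair $(M,M')$ is exchangeable and independent of the norms, and $\PP\{M\le0\}=2^{-k}$. Averaging over the exchange of $M$ and $M'$ gives
\[
 \rho_k(\mu)\ge3\,\E\big[|R(X)-R(Y)|\IND_{\mathcal E}\big]-6\cdot2^{-k},
\]
where $\mathcal E=\{M,M'>0,\ |\log(M/M')|<|L|\}$.

For $d\ge3$ the function $h(m)=-\log(2\PP\{\ip{e_1}{U_1}\ge m\})$ is convex and increasing, with $h(0)=0$. Let $T=h(M)-\log k$ and $T'=h(M')-\log k$. As $e^{-h(M)}/2$ is the minimum of $k$ independent uniform variables, $T$ is tight, uniformly in $d$ and $k$. If $|T|,|T'|\le\frac12\log k$, then $M,M'>0$ and, since $h(m)/m$ is nondecreasing,
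\[
 |\log(M/M')|\le|\log(h(M)/h(M'))|\le2|T-T'|/\log k~.
\]
By the central limit theorem, $\sqrt d\,L$ is asymptotically standard normal. So $\PP(\mathcal E)\to1$ if $\log(k)/\sqrt d\to\infty$, and the second claim follows from $\E|R(X)-R(Y)|=1/3$.

For the first claim, let $\lambda=\min(1,\log(k)/\sqrt d)$. Choose $C_0$ with $\PP\{|T|\le C_0\}\ge1/2$ and cut $[-C_0,C_0]$ into at most $C/\lambda$ intervals of length at most $\lambda/2$. Given the directions, $T$ and $T'$ are independent and identically distributed. By the Cauchy--Schwarz inequality, they fall in the same interval with probability at least $c\lambda$, and then $|\log(M/M')|\le1/\sqrt d$. Independently of this, with probability at least $c$ we have both $|L|>1/\sqrt d$ and $|R(X)-R(Y)|\ge1/2$. The term $6\cdot2^{-k}$ is negligible for $k\ge d$.
\end{proof}

\section{Ranking may take superexponentially many directions}\label{sec:lower}

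This section proves the lower bound in Corollary \ref{cor:worst}.

\begin{theorem}\label{thm:lower}
For every $\epsilon\in(0,1)$ there are centrally symmetric, isotropic, log-concave measures $\mu=\mu^{(d)}$ on $\R^d$ such that
\[
 \lim_{d\to\infty}\ \max_{2\le k\le d^{(3/2-\epsilon)d}}|\rho_k(\mu)|=0~.
\]
\end{theorem}

The measure is a product of three factors. The first determines the true rank, and it does so through a distance of about $1/d$ to the boundary of its support. The third is Gaussian and occupies most of the coordinates. A direction whose Gaussian component has length $\delta$ blurs the other factors at scale $\delta\sqrt d$. Resolving the scale $1/d$ thus requires $\delta\approx d^{-3/2}$, which happens once in about $d^{3d/2}$ trials. The second factor is a decoy. It contributes most of the logarithm of the depth but almost none of its fluctuation. It attracts the best available direction, and so keeps a blurred view of the first factor from revealing the order.

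\subsection{The construction}

Given integers $p\ge1$, $m\ge2$, $N\ge0$ with $p,N\le m\le d$, consider the concave function
\[
 g(y,z)=1-\frac{\|y\|_\infty}a-\frac{\|z\|^2}{b^2}~,\qquad(y,z)\in\R^p\times\R^m~.
\]
Let $\nu$ be the probability measure with density proportional to $g^N\IND_{g>0}$. It is log-concave and invariant under signed permutations of $y$ and orthogonal maps of $z$, so we may choose $a,b>0$ to make it isotropic. Under $\nu$,
\begin{equation}\label{eq:dir}
 \big(\|y\|_\infty/a,\ \|z\|^2/b^2,\ g\big)\ \text{ has the Dirichlet$(p,\,m/2,\,N+1)$ law.}
\end{equation}
Given this triple, one of the ratios $|y_i|/\|y\|_\infty$ equals $1$ and the others are independent and uniform on $[0,1]$. It follows that $a\asymp m/p$ and $b\asymp\sqrt m$. The next lemma, proved in the Appendix, describes the depth $\ol d_\nu$ with respect to $\nu$.

\begin{lemma}\label{lem:block}
Let $\sigma>0$. If $g\le\sigma$ on a closed halfspace $H$, then $\nu(H)\le d^{p+N}\sigma^{m/2}$. If $g(x)\ge\sigma$, then $\ol d_\nu(x)\ge\frac14(\sigma/(4d))^{p+N+1}\sigma^{m/2}$. In particular, whenever $d^{-2}\le g(x)<1$,
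\[
 \log\ol d_\nu(x)=\frac m2\log g(x)+O\big((p+N)\log d\big)~.
\]
\end{lemma}

Put $\eta=\epsilon/200$. In the rest of the section $d$ is large and constants may depend on $\eta$. Let $\nu_1$ and $\nu_2$ be the measures above with parameters
\[
\begin{array}{lll}
 p_1=\lceil d^{1-2\eta}\rceil, & m_1=\lceil d^{1-\eta}\rceil, & N_1=0,\\[3pt]
 p_2=\lceil d^{1-10\eta}\rceil,\quad & m_2=\lceil\eta d/10\rceil,\quad & N_2=\lceil d^{3\eta}\rceil.
\end{array}
\]
We write $g_j,a_j,b_j$ for the corresponding quantities, so that $a_1\asymp d^\eta$ and $a_2\asymp d^{10\eta}$. The total dimension $q=p_1+m_1+p_2+m_2$ is at most $\eta d/5$. Let $\nu_3$ be the standard Gaussian measure on $\R^{d-q}$ and define
\[
 \mu=\nu_1\otimes\nu_2\otimes\nu_3~.
\]
Vectors are split accordingly, as in $X=(X_1,X_2,X_3)$ and $u=(u_1,u_2,u_3)$. Let $\mathcal U=\{U_1,\ldots,U_k\}$, and let $u^*\in\mathcal U$ be a direction with $\ol r(X,u^*)=\ol D_k(X)$.

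The theorem follows from two lemmas. The first says that a very small perturbation erases the true rank. The second will imply that this perturbation hardly changes the random rank.

\begin{lemma}\label{lem:resample}
There is a random vector $X'$ of law $\mu$, with $(X,X')$ independent of the directions, such that $\|X'-X\|\le d^{3\eta-1}$ with high probability and $\E[R(X)\mid X']\to1/2$ in probability.
\end{lemma}

\begin{lemma}\label{lem:active}
For any sequence $k=k(d)$ with $e^{d^{1/3}}\le k\le d^{(3/2-\epsilon)d}$, we have $\ip X{u^*}\ge d^{5\eta}$ with high probability.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Theorem \ref{thm:few} covers $k\le e^{d^{1/3}}$, so consider a sequence $k$ as in Lemma \ref{lem:active}. Let $\beta=d^{-1-\eta}$ and $X''=(1+\beta)X'$. With high probability,
\[
 \ip{X''-X}{u^*}\ge\beta\ip X{u^*}-2\|X'-X\|\ge d^{4\eta-1}-2d^{3\eta-1}>0~.
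\]
Then $\ol D_k(X'')\le\ol r(X'',u^*)\le\ol D_k(X)$, and so $R_k(X'')\le R_k(X)$. On the other hand, $X''$ is independent of the directions, and by Lemma \ref{lem:basic} its law is within total variation distance $2\beta d=o(1)$ of $\mu$. Hence $\E R_k(X)-\E R_k(X'')\to0$. Any two variables $V,V'$ with values in $[0,1]$ satisfy
\begin{equation}\label{eq:sandwich}
 \E|V'-V|\le\E V'-\E V+2\,\PP\{V>V'\}~,
\end{equation}
so $\E|R_k(X)-R_k(X'')|\to0$. As $R_k(X'')$ is a function of $X'$ and the directions,
\[
 \rho_k(\mu)=12\,\E\left[\left(\E[R(X)\mid X']-\tfrac12\right)R_k(X'')\right]+o(1)=o(1)~.
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:resample}}

\begin{proof}
We first identify the true rank. By \eqref{eq:dir}, the variable $E=m_1g_1(X_1)/2$ converges in law to a standard exponential. Also $g_2(X_2)$ has mean of order $d^{3\eta-1}$ and relative standard deviation at most $N_2^{-1/2}$, so $m_2\log g_2(X_2)$ is within $O_P(d^{1-3\eta/2})$ of a constant. For the Gaussian factor, $\log\ol d_{\nu_3}(X_3)=\log\ol\Phi(\|X_3\|)$ is within $O_P(\sqrt d)$ of a constant. These fluctuations are $o_P(m_1)$, and so are the error terms in Lemma \ref{lem:block}. By Lemma \ref{lem:product} in the Appendix, $\log\ol d(X)=\sum_j\log\ol d_{\nu_j}(X_j)+O_P(\log d)$. Hence, for suitable constants $\gamma_d$,
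\[
 \frac2{m_1}\log\ol d(X)-\gamma_d=\log E+o_P(1)~.
\]
The distribution function of the left-hand side thus converges uniformly to $v\mapsto1-\exp(-e^v)$, and so
\begin{equation}\label{eq:truerank}
 R(X)=1-e^{-E}+o_P(1)~.
\end{equation}

Now write $X_1=(y,z)$, $h=1-\|z\|^2/b_1^2$, and $s_i=h-|y_i|/a_1$. Given $z$, the variables $s_1,\ldots,s_{p_1}$ are independent, uniform on $[0,h]$, and independent of the signs of the $y_i$. Their minimum is $g_1(X_1)$. Let $w=\min(h,\log(d)/m_1)$ and $I=\{i:s_i\le w\}$. Define $X'$ by replacing each $s_i$, $i\in I$, by a fresh uniform variable on $[0,w]$, keeping the signs and all other coordinates of $X$. Then $X'$ has law $\mu$.

By \eqref{eq:dir}, $h=(2+o_P(1))p_1/m_1$. Therefore $w=\log(d)/m_1$ with high probability, and $|I|=(1/2+o_P(1))\log d$. In particular, with high probability,
\[
 \|X'-X\|\le a_1w\sqrt{|I|}\le d^{3\eta-1}~.
\]
Both $w$ and $I$ are functions of $X'$. Given $X'$, the original $s_i$, $i\in I$, are independent and uniform on $[0,w]$. For fixed $t>0$ we thus have, with high probability,
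\[
 \PP\{E>t\mid X'\}=\left(1-\frac{2t}{\log d}\right)^{|I|}=e^{-t}+o_P(1)~.
\]
Hence $\E[e^{-E}\mid X']\to1/2$ in probability, and \eqref{eq:truerank} completes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:active}}

We use two volume estimates for a uniform vector $u\in S^{d-1}$. For $t>0$ and a Borel set $W\subset2\B^d$,
\begin{equation}\label{eq:volume}
 \PP\{\|u_3\|\le t\}\le2^{d/2}t^{d-q}~,\qquad\PP\{u\in\R_+W\}\ge\frac{\vol(W)}{2^d\vol(\B^d)}~.
\end{equation}
The first holds because the cone over $\{\|u_3\|\le t\}$ meets $\B^d$ inside $\B^q\times t\B^{d-q}$, and $\B^q\times\B^{d-q}\subset\sqrt2\,\B^d$. For the second, intersect the cone $\R_+W$ with $2\B^d$.

We also need the distance $\ell(\sigma)$ from $X_2$ to the convex set $\{g_2\ge\sigma\}$. The following estimate is proved in the Appendix.

\begin{lemma}\label{lem:distance}
Let $\lambda(\sigma)=\sqrt d\,\sigma\min(1,a_2\sqrt\sigma)$. For any deterministic sequence $\sigma\in[d^{4\eta-1},d^{-1/20}]$, with high probability $c\lambda(\sigma)\le\ell(\sigma)\le C\lambda(\sigma)$.
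\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:active}]
All statements about $X$ and $\mathcal U$ below hold with high probability.

Suppose first that $k\le d^{d/10}$. By \eqref{eq:law}, applied to the first $\lceil e^{d^{1/3}}\rceil$ directions, $\ol D_k(X)\le e^{-d^{1/3}/2}$. The symmetry of $\nu_1\otimes\nu_2$ gives $\ol r(x,u)\ge\frac12\ol\Phi(\ip xu/\|u_3\|)$, and so $\ip X{u^*}\ge cd^{1/6}\|u_3^*\|$. By \eqref{eq:volume} and the union bound, $\|u_3\|\ge d^{-1/8}$ for all $u\in\mathcal U$. Hence $\ip X{u^*}\ge cd^{1/24}\ge d^{5\eta}$.

Suppose from now on that $k>d^{d/10}$, and put $\delta=k^{-1/d}\in[d^{\epsilon-3/2},d^{-1/10}]$. Define $\sigma$ and $\sigma'$ by
\[
 \lambda(\sigma)=\delta d^{1/2+2\eta}\quad\text{and}\quad\sigma'=\sigma\log d~.
\]
Since $s^{3/2}\le\lambda(s)/\sqrt d\le a_2s^{3/2}$ on $[0,1]$, we have $cd^{128\eta-1}\le\sigma\le d^{-3/50}$. Lemma \ref{lem:distance} therefore applies to both values and gives
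\begin{equation}\label{eq:ell}
 \ell(\sigma)\ge c\,\delta d^{1/2+2\eta}\quad\text{and}\quad\ell(\sigma')\le C\delta d^{1/2+2\eta}(\log d)^{3/2}~.
\end{equation}
We also have $\|X_3\|\le2\sqrt d$ and, by Lemma \ref{lem:block}, $\ol d_{\nu_1}(X_1)\ge e^{-Cm_1\log d}\ge e^{-d}$. Moreover,
\begin{equation}\label{eq:blur}
 \|u_3\|\ge\delta d^{-\eta}\quad\text{for all $u\in\mathcal U$,}
\end{equation}
because by \eqref{eq:volume} this fails with probability at most
\[
 k2^{d/2}(\delta d^{-\eta})^{d-q}\le2^{d/2}d^{2q-\eta d}\to0~.
\]

We next bound the random depth from above, using the decoy. Let $v$ be the unit vector pointing to $X_2$ from the nearest point of $\{g_2\ge\sigma\}$. Then $g_2\le\sigma$ on the halfspace $H_2=\{x_2:\ip{x_2-X_2}v\ge-\ell(\sigma)\}$. Let
\[
 W=\left\{u:\|(u_1,u_2-v)\|\le d^{-3},\ \|u_3\|\le\delta d^\eta\right\}\subset 2\B^d~.
\]
By \eqref{eq:volume} and $\B^d\subset\B^q\times\B^{d-q}$, the number of directions in $\R_+W$ is, given $X$, binomial with mean at least
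\[
 k2^{-d}d^{-3q}(\delta d^\eta)^{d}=2^{-d}d^{\eta d-3q}\to\infty~.
\]
So $\ol D_k(X)\le\ol r(X,u)$ for some $u\in W$. The support of $\nu_1\otimes\nu_2$ has diameter at most $Cd$. Hence every $x\in H(X,u)$ in the support of $\mu$ satisfies
\[
 0\le\ip{x_2-X_2}v+\ip{x_3}{u_3}+Cd^{-2}+2\delta d^{1/2+\eta}~.
\]
By \eqref{eq:ell} and $\delta\ge d^{-3/2}$, the last two terms add up to at most $\ell(\sigma)/2$. Thus either $x_2\in H_2$ or $\ip{x_3}{u_3}\ge\ell(\sigma)/2$. Lemma \ref{lem:block} and the Gaussian tail bound give
\begin{equation}\label{eq:small}
 \ol D_k(X)\le d^{p_2+N_2}\sigma^{m_2/2}+e^{-cd^{1+2\eta}}\le e^d\sigma^{m_2/2}~.
\end{equation}

This bound forces $H(X,u^*)$ to miss certain points. Let $x$ satisfy
\begin{equation}\label{eq:test}
 x_1\in\{0,X_1\},\qquad g_2(x_2)\ge\sigma',\qquad\|x_3\|\le3\sqrt d~.
\end{equation}
By Lemmas \ref{lem:block} and \ref{lem:product}, $\ol d(x)\ge e^{-Cd}(\sigma\log d)^{m_2/2}$. Since $m_2\asymp d$, this exceeds the right-hand side of \eqref{eq:small}. Any halfspace containing $x$ has measure at least $\ol d(x)$, so $x\notin H(X,u^*)$. In other words, $\ip x{u^*}<\ip X{u^*}$ for every $x$ satisfying \eqref{eq:test}.

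We apply this twice. First take $x_1=X_1$, let $x_2$ be the point of $\{g_2\ge\sigma'\}$ nearest to $X_2$, and let $x_3=X_3+\sqrt d\,u_3^*/\|u_3^*\|$. We obtain $\sqrt d\,\|u_3^*\|<\ell(\sigma')\|u_2^*\|$. By \eqref{eq:ell} and \eqref{eq:blur}, this implies
\[
 \|u_2^*\|\ge d^{-4\eta}~.
\]
Then take $x_1=0$, $x_3=0$, and $x_2=a_2u_2^*/(4\|u_2^*\|)$. As $a_2\le b_2$, we have $g_2(x_2)\ge1/2\ge\sigma'$. We conclude that
\[
 \ip X{u^*}>\frac{a_2}4\|u_2^*\|\ge cd^{6\eta}\ge d^{5\eta}~.
\]
\end{proof}

\section{A matching upper bound}\label{sec:upper}

No isotropic log-concave measure, symmetric or not, requires a larger exponent than the examples of Section \ref{sec:lower}.

\begin{theorem}\label{thm:upper}
As $d\to\infty$, $\rho_k(\mu)\to1$ uniformly over all isotropic log-concave measures $\mu$ on $\R^d$ and all $k\ge(d^{3/2}\log^2d)^d$.
\end{theorem}

\begin{proof}
Let $\beta=1/(d\sqrt{\log d})$. We show that, with probability tending to one uniformly in $\mu$ and $k$,
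\begin{equation}\label{eq:goal}
 \ol d(X)\le\ol D_k(X)\le\ol d((1-\beta)X)~.
\end{equation}
This suffices. Indeed, since $\ol d\le\ol D_k$ everywhere, \eqref{eq:goal} implies that both $R(X)$ and $R_k(X)$ are at most $R((1-\beta)X)$. By Lemma \ref{lem:basic}, the latter has mean at most $1/2+2\beta d$. By \eqref{eq:sandwich}, both ranks are then within $o(1)$ of it in $L^1$, and $\rho_k(\mu)\to1$.

Let $f$ be the upper semicontinuous density of $\mu$, with maximum $f_*=f(y_0)$. Integrating the inequality $f(\tau y+(1-\tau)y_0)\ge f_*(f(y)/f_*)^\tau$ gives
\[
 f_*\int(f/f_*)^\tau\le\tau^{-d}\qquad\text{for }0<\tau\le1~.
\]
Taking $\tau=1/2$ shows that $\mu\{f<e^{-t}f_*\}\le2^de^{-t/2}$. Taking also $\tau=1/(10\log d)$ and using $f_*\ge(2\pi e)^{-d/2}$, we see that the convex body $K=\{f\ge d^{-10d}f_*\}$ satisfies
\[
 \mu(K^c)\le d^{-4d}\quad\text{and}\quad\vol(K)\le(C\log d)^d~.
\]
Let $Q=\{w:\ip{y-y'}w\le1\text{ for all }y,y'\in K\}$ be the polar body of $K-K$. One-dimensional marginal densities are at most $1$, so $K$ has width at least $1/2$ in every direction, and $Q\subset2\B^d$. The Rogers--Shephard inequality $\vol(K-K)\le4^d\vol(K)$ \cite{RS} and the Bourgain--Milman inequality $\vol(Q)\vol(K-K)\ge c^d\vol(\B^d)^2$ \cite{BM} give
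\begin{equation}\label{eq:polar}
 \frac{\vol(Q)}{\vol(\B^d)}\ge\left(\frac c{\sqrt d\log d}\right)^d~.
\end{equation}

Fix $x$ with $f(x)\ge e^{-2d}f_*$ and $\|x\|\ge4$. By the tail bound above and \eqref{eq:conc}, $X$ has these properties with high probability. Put $x'=(1-\beta)x$ and $s=\ol d(x')$, and let $u\in S^{d-1}$ satisfy $\ol r(x',u)=s$. Since $\|x'\|\ge3$, Chebyshev's inequality gives $s\le1/9$. By log-concavity, $f(x'+\beta y)\ge e^{-2d}f(y)$ for all $y$, and so
\[
 s=\beta^d\int_{\ip yu\ge0}f(x'+\beta y)\,dy\ge\beta^de^{-2d-1}\ge d^{-2d}~.
\]
The function $G(t)=\PP\{\ip Yu\ge t\}$ is log-concave and $1$-Lipschitz, with $G(0)\ge1/e$. At $t_0=\ip{x'}u$ it equals $s$. Hence $t_0\ge1/e-1/9\ge1/4$ and
\[
 G\big((1+\beta/2)t_0\big)\le s\,(s/G(0))^{\beta/2}\le se^{-\beta/2}~.
\]
Now let $w\in(\beta/8)Q$. Since $x\in K$, every $y\in K\cap H(x,u+w)$ satisfies
\[
 \ip yu\ge\ip xu-\beta/8\ge(1+\beta/2)t_0~.
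\]
It follows that $\ol r(x,u+w)\le se^{-\beta/2}+d^{-4d}\le s$.

So $\ol D_k(x)\le\ol d(x')$ as soon as one direction lies in the cone generated by $u+(\beta/8)Q$. By \eqref{eq:polar} and the second bound in \eqref{eq:volume}, the number of such directions is binomial with mean at least
\[
 k\left(\frac{c\beta}{\sqrt d\log d}\right)^d\ge\big(c\sqrt{\log d}\big)^d\to\infty~.
\]
This proves \eqref{eq:goal}.
\end{proof}

\section{Appendix}

We have used the following standard facts about an isotropic log-concave density $f$ on $\R^d$. Its one-dimensional marginals have log-concave densities bounded by $1$, have log-concave tail functions, and give mass at least $1/e$ to each side of the origin \cite[Section 5]{LV}. Fradelizi's inequality \cite{Fra} states that $f(0)\ge e^{-d}\sup f$. Finally, $\sup f\ge(2\pi e)^{-d/2}$ because the Gaussian law maximizes entropy for a given covariance.

\subsection{Ranks, dilations, and products}

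\begin{lemma}\label{lem:basic}
The variable $R(X)$ is uniform on $[0,1]$, and so is $R_k(X)$ given the directions. For $\beta\in(0,1)$, the laws of $(1-\beta)X$ and $(1+\beta)X$ are within total variation distance $2\beta d$ of $\mu$.
\end{lemma}

\begin{proof}
Each $\ol r(X,u)$ is uniform, so $\ol D_k(X)$ has no atoms given the directions. The infimum defining $\ol d$ is attained, and $\ol d>0$ in the interior of the support. If $\ol d(x)=s>0$, then moving $x$ along a minimizing direction strictly decreases its depth. So $x$ lies on the boundary of the convex set $\{\ol d\ge s\}$, which is a null set. Thus $\ol d(X)$ has no atoms either.

Fradelizi's inequality gives $f((1-\beta)y)\ge f(y)^{1-\beta}f(0)^\beta\ge e^{-\beta d}f(y)$. Hence $f$ is at least $(1-\beta)^de^{-\beta d}\ge1-2\beta d$ times the density of $(1-\beta)X$. The bound for $(1+\beta)X$ follows by rescaling.
\end{proof}

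The next lemma is an analogue for depth of the additivity of the Cram\'er transform over products. For comparisons between these two functions, see \cite{BGP,Paf}.

\begin{lemma}\label{lem:product}
Let $\mu=\nu_1\otimes\nu_2\otimes\nu_3$ with log-concave factors, and suppose that $P=\prod_j\ol d_{\nu_j}(x_j)>0$. Then $P\le\ol d(x)\le P\,(1+\log(1/P))^2$.
\end{lemma}

\begin{proof}
The lower bound holds because $H(x,u)$ contains the product of the sets $\{y_j:\ip{y_j-x_j}{u_j}\ge0\}$.

For the upper bound, let $v_j$ be a minimizing direction for $x_j$, let $t_j=\ip{x_j}{v_j}$, and let $G_j(t)=\PP\{\ip{Y_j}{v_j}\ge t\}$. By log-concavity there is $\lambda_j>0$ with $G_j(t)\le G_j(t_j)e^{-\lambda_j(t-t_j)}$ for all $t$. Take $u=(\lambda_1v_1,\lambda_2v_2,\lambda_3v_3)$. If $Y\in H(x,u)$, then $\prod_jG_j(\ip{Y_j}{v_j})\le P$. The three factors are independent and uniform, so this has probability $P(1+L+L^2/2)$, where $L=\log(1/P)$.
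\end{proof}

\subsection{Proof of Lemma \ref{lem:block}}

The lower bound uses a symmetric neighborhood of the point, as in the classical comparison of caps with Macbeath regions \cite{BL}.

\begin{proof}
By affine invariance we may take $a=b=1$. If $(y,z)$ and $(y',z')$ lie in $H\cap\{g>0\}$, then their midpoint lies in $H$, and $g\ge\|z-z'\|^2/4$ there. So the projection of $H\cap\{g>0\}$ on $\R^m$ has diameter at most $2\sqrt\sigma$. By the isodiametric inequality, its volume is at most $\sigma^{m/2}\vol(\B^m)$. The marginal density of $z$ is $(1-\|z\|^2)_+^{p+N}$ divided by
\[
 \vol(\B^m)\prod_{j=1}^{p+N}\frac j{j+m/2}\ge\vol(\B^m)\,d^{-(p+N)}~.
\]
This proves the first claim.

For the second, let $x=(y,z)$ and $\tau=\sigma/(4d)$, and consider the symmetric set
\[
 V=\left\{(y',z'):\|y'\|_\infty\le\tau,\ |\ip z{z'}|\le\tau,\ \|z'\|^2\le\sigma(1-1/d)\right\}~.
\]
On $x+V$ we have $g\ge\sigma-3\tau-\sigma(1-1/d)=\tau$, so the density of $\nu$ is at least $\tau^N/(2^p\vol(\B^m))$ there. If $z'$ is uniform in a centered ball of radius at most $1$, then $\ip z{z'}$ is symmetric and unimodal on $[-1,1]$, and so it lies in $[-\tau,\tau]$ with probability at least $\tau$. Since $(1-1/d)^{m/2}\ge1/2$, we get $\vol(V)\ge\frac12(2\tau)^p\,\tau\,\sigma^{m/2}\vol(\B^m)$. Every halfspace containing $x$ contains at least half of the volume of $x+V$, which gives the second claim.

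The last claim follows by taking $\sigma=g(x)$ and separating $x$ from the open convex set $\{g>\sigma\}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:distance}}

\begin{proof}
Write $X_2=(y,z)$ and drop the index $2$ from the parameters, so that $b\asymp\sqrt d$ and $pa\asymp d$. By \eqref{eq:dir}, with high probability $g(y,z)\le\sigma/2$, $\|z\|^2\ge b^2/2$, and $\|y\|_\infty\asymp1$. Let
\[
 n(t)=\#\{i:|y_i|\ge\|y\|_\infty-at\}\quad\text{and}\quad\tau=\min(\sigma,a^{-2})~.
\]
Given $\|y\|_\infty\ge at$, the variable $n(t)-1$ is binomial with parameters $p-1$ and $at/\|y\|_\infty$. Since $a\tau\to0$ and $d\tau\to\infty$, with high probability both $n(\tau)$ and $n(\tau/8)$ are of order $d\tau$. Note that $\lambda(\sigma)=a\sigma\sqrt{d\tau}$.

Replacing $z$ by $(1-2\sigma)z$ increases $g$ by at least $\sigma$ and moves the point by at most $2b\sigma$. This gives the upper bound when $\sigma>a^{-2}$. When $\sigma\le a^{-2}$, truncate the absolute values of the coordinates of $y$ at $\|y\|_\infty-a\sigma$. This increases $g$ by $\sigma$ and moves the point by at most $a\sigma\sqrt{n(\tau)}\le C\lambda(\sigma)$.

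Conversely, let $g(y',z')\ge\sigma$. Then either $\|z\|^2-\|z'\|^2\ge b^2\sigma/4$ or $\|y'\|_\infty\le\|y\|_\infty-a\sigma/4$. In the first case, $\|z-z'\|\ge b\sigma/8\ge c\lambda(\sigma)$. In the second, at least $n(\tau/8)$ coordinates of $y$ move by $a\sigma/8$ or more, so $\|y-y'\|\ge ca\sigma\sqrt{d\tau}=c\lambda(\sigma)$.
\end{proof}

\end{document}
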